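\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Optimal deviation exponents for stochastic approximation]
{Optimal Deviation Exponents for a Stochastic Approximation Process with Several Zeros}
\author{Claude}
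\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recursion $X_{n+1}=X_n+\gamma_{n+1}[g(X_n)+U_{n+1}]$ in $\rr^d$, where $(U_n)$ is a bounded martingale difference sequence and $g$ is a gradient-like field with several hyperbolic zeros, as in nonconvex stochastic gradient descent. We determine how small the choice of steps can make the probability that $X_n$ misses the stable zeros. For nondegenerate noise and a random starting point, the optimum over all small deterministic steps, monotone or not, is $\exp(-(1+o(1))\sqrt{n/\DD})$. The constant $\DD$ is an explicit function of the barrier heights and the unstable eigenvalues, and it is the same for every tolerance much larger than $n^{-1/4}$. Among steps that do not depend on the horizon, $b/\sqrt n$ with an explicit $b$ is optimal. Both results rest on an exponential inequality for general nonincreasing steps.
\end{abstract}

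\keywords{Stochastic approximation; large and moderate deviations; unstable zeros; optimal step size; bounded martingale difference.}
\subjclass[2020]{62L20, 60F10}
\maketitle

\section{Introduction}

Robbins and Monro \cite{RM} proposed to locate a zero of a function $g$, observed only with noise, by the recursion
\begin{equation}\label{sa}
X_{k+1}=X_k+\gamma_{k+1}\big[g(X_k)+U_{k+1}\big],\qquad k\ge0 .
\end{equation}
Here $g:\rr^d\to\rr^d$, the steps $\gamma_k$ are positive numbers, and the errors $U_k$ are martingale differences. For $g=-\nabla f$ this is stochastic gradient descent. The user chooses the steps and receives the last iterate $X_n$. It is therefore natural to ask how small the probability of a wrong answer can be, and which steps make it smallest.

If $g$ has a single zero and pulls towards it strongly enough, steps of order $1/k$ make this probability exponentially small in $n$. The study of such bounds goes back to Koml\'os and R\'ev\'esz \cite{KR} and Woodroofe \cite{W}. Bajovi\'c et al.\ \cite{BJK} treated strongly convex objectives, and Miao and Dong \cite{MD} treated moderate deviations for bounded independent errors. Our starting point is the paper of Shi, Yin and Miao \cite{SYM}, in which $d=1$, $\gamma_k=b/k$, and the errors are bounded martingale differences with constant conditional variance. They give an inequality of order $e^{-cn}$ and a Gaussian moderate deviation principle with speeds up to $n^{1-\eps}$. Uniqueness of the zero is essential to both statements.

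If $g$ has several zeros, the target is the set of stable ones. Pemantle \cite{P} and Brandi\`ere and Duflo \cite{BD} showed that unstable zeros are avoided almost surely; see also \cite{Be,MHKC}. The rate can be poor. For an urn process with feedback, whose steps are of order $1/k$, Oliveira \cite{O} found that the probability of remaining near the unstable zero decays only as a power of $n$. Franchini \cite{F} conjectured such a law for general urn functions. In optimization, Ge et al.\ \cite{GHJY} and Jin et al.\ \cite{JNGKJ} bounded, with high probability, the time needed to find an approximate local minimizer. Armacki et al.\ \cite{ABJKS} studied the tail probability of not reaching an approximately stationary point, a criterion under which a saddle counts as a success.

Dupuis and Kushner \cite{DK} and Hult et al.\ \cite{HLNW} proved large deviation principles for \eqref{sa} over bounded time intervals of the equation $\dot x=g(x)$. Azizian et al.\ \cite{AIMM} applied the theory of Freidlin and Wentzell \cite{FW} to the long-run law for a constant step. In these principles it costs nothing to rest at an unstable zero. For diffusions, the finer cost of resting there was identified by Kifer \cite{K}; see also \cite{BCP}. We know of no earlier work that finds the best possible decay of the error probability of $X_n$ in the presence of unstable zeros.

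The answer comes from a competition between two effects, which we first describe informally. Put $\tau_k=\gamma_1+\dots+\gamma_k$ and $\tau_0=0$. Climbing from a stable zero to an unstable zero $p$ around step $m$ has probability about $e^{-\Delta_p/\gamma_m}$, where $\Delta_p$ is a barrier height. Resting at $p$ from step $m$ to step $n$ has probability about $e^{-\chi_p(\tau_n-\tau_m)}$, where $\chi_p$ is the sum of the unstable eigenvalues. Large steps make the climb cheap, and small steps make the rest cheap. To bring every product of the two below $e^{-\Theta}$, one needs
\[
\frac1{\gamma_m}\ge\max_p\frac{\Theta-\chi_p(\tau_n-\tau_m)}{\Delta_p}\qquad\text{for all }m .
\]
The number of steps is the integral of $1/\gamma$ with respect to $\tau$. This suggests $n\ge\DD\Theta^2$, where
\begin{equation}\label{D}
\DD=\int_0^\infty\max_{p\ \mathrm{unstable}}\frac{(1-\chi_ps)_+}{\Delta_p}\,ds .
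\end{equation}

We prove that $\sqrt{n/\DD}$ is the optimal exponent, in every dimension and with no assumption of transversality of the flow. Thus an error probability $e^{-\Theta}$ needs about $\DD\Theta^2$ iterations, whereas $O(\Theta)$ suffice when the zero is unique. We also solve the problem for steps chosen without knowledge of $n$. The idea of optimizing an error exponent over schedules that depend on the horizon is due, for simulated annealing, to Catoni \cite{C}. There the target is the global minimum and the optimal decay is polynomial.

Section 2 states the theorems and Section 3 proves them. We write $B_\eta(x)$ for an open ball and $B_\eta(S)$ for the open $\eta$-neighbourhood of a set $S$. The letters $c$ and $C$ stand for positive constants that can change from line to line.

\section{Main results}

Let $(\FF_k)_{k\ge0}$ be a filtration and let $X_0$ be $\FF_0$-measurable, with a fixed law. The errors in \eqref{sa} have the form $U_{k+1}=G(X_k,\xi_{k+1})$, where $G$ is measurable and $(\xi_k)$ is an adapted sequence in a Polish space. We fix a nonempty set $\MM$ of probability measures on that space. A noise $(\xi_k)$ is \emph{admissible} if, for every $k$, the conditional law of $\xi_{k+1}$ given $\FF_k$ lies in $\MM$ almost surely. If $\MM$ has one element, this means that the $\xi_k$ are independent and identically distributed.

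Let $Z$ be the set of zeros of $g$. We use the following conditions, in which $K_u,K_0,K_1,K_2$ and $c_*$ are positive constants.
\begin{enumerate}[$(1)$]
\item We have $|G|\le K_u$, and $\int G(x,\xi)\mu(d\xi)=0$ for all $x$ and all $\mu\in\MM$. The maps $G(\cdot,\xi)$ are $C^2$, with first and second derivatives bounded uniformly in $(x,\xi)$.

\item For $p\in Z$, the matrix $\Gamma_p=\int G(p,\xi)G(p,\xi)^T\mu(d\xi)$ is positive definite and is the same for all $\mu\in\MM$.

\item The variable $X_0$ is bounded. The field $g$ is $C^2$, and for large $|x|$,
\[
\langle x,g(x)\rangle\le-K_1|x|^2,\qquad |g(x)|\le K_2|x| .
\]

\item The set $Z$ has at least two points, and for $p\in Z$ no eigenvalue of $Dg(p)$ lies on the imaginary axis. There is a $C^1$ function $f$ such that
\[
\langle\nabla f,g\rangle\le-K_0\big(|\nabla f|^2+|g|^2\big).
\]

\item The law of $X_0$ dominates $c_*\Leb$ on $B_{c_*}(Z)$. For some $\mu_0\in\MM$ and all $x\in B_{c_*}(Z)$, the law of $G(x,\cdot)$ under $\mu_0$ dominates $c_*\Leb$ on $B_{c_*}(0)$.
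\end{enumerate}

\begin{rem}
Conditions (1) and (2) extend the noise assumptions of \cite{SYM}, and (3) keeps the sector condition of that paper only near infinity. The inequality in (4) is automatic when $g=-\nabla f$, and hence when $d=1$. Condition (5) is used only to bound probabilities from below.
\end{rem}

The set $Z$ is finite, and every solution of $\dot x=g(x)$ converges to a point of $Z$. Let $Z_s$ be the set of zeros at which all eigenvalues have negative real part, and let $Z_u=Z\setminus Z_s$. The basins of points of $Z_s$ are open and those of points of $Z_u$ are null sets, so neither set is empty. For $p\in Z_u$, let $\chi_p$ be the sum, with multiplicities, of the eigenvalues of $Dg(p)$ that have positive real part. Put $\chi=\min_{p\in Z_u}\chi_p$.

To define the barriers, set
\begin{gather*}
H(x,\theta)=\langle\theta,g(x)\rangle+\sup_{\mu\in\MM}\log\int e^{\langle\theta,G(x,\xi)\rangle}\mu(d\xi),\\
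L(x,v)=\sup_{\theta\in\rr^d}\big\{\langle\theta,v\rangle-H(x,\theta)\big\}.
\end{gather*}
The action of a Lipschitz path $\varphi:[0,T]\to\rr^d$ is $I(\varphi)=\int_0^TL(\varphi,\dot\varphi)\,dt$. Let $V(x,y)$ be the infimum of the action over all paths from $x$ to $y$, of any duration. For a tolerance $r>0$ put
\[
A_r=\{x:\dist(x,Z_s)\ge r\},
\]
and define
\[
\Delta_p=\min_{q\in Z_s}V(q,p)\quad(p\in Z_u),\qquad
\Delta_*=\Delta_*(r)=\inf_{q\in Z_s,\ x\in A_r}V(q,x).
\]
We always take $r\le r_0$, where $r_0$ is the constant of Lemma \ref{l-action}. That lemma gives $0<\Delta_*\le2r$ and $\Delta_*\le\Delta_p\le\infty$. It is convenient to treat $*$ as one more index, with $\chi_*=\infty$ and $Z_*=Z_u\cup\{*\}$. Finally, for a deterministic sequence of steps $\gamma$, the error probability is
\[
P_n(\gamma,r)=\sup\pp(X_n\in A_r),
\]
where the supremum runs over all admissible noises.

Our first result bounds this probability for general nonincreasing steps.

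\begin{thm}\label{t-ineq}{\bf (Exponential inequality)}
Assume $(1)$--$(4)$ and let $0<r\le r_0$. For $p\in Z_*$ choose numbers $0<D_p<\Delta_p$ and $0<\lambda_p<\chi_p$, and put $\lambda=\min_{p\in Z_*}\lambda_p$. There are $C,\delta>0$ such that, whenever $n\ge2$ and
\[
\frac1n\le\gamma_n\le\dots\le\gamma_1\le\frac{\delta}{\log n},
\]
we have
\[
P_n(\gamma,r)\le n^C\exp\Big(-\min\Big\{\lambda\tau_n,\ \min_{p\in Z_*}\ \min_{1\le m\le n}\Big[\frac{D_p}{\gamma_m}+\lambda_p(\tau_n-\tau_m)\Big]\Big\}\Big).
\]
The constants depend on $X_0$ only through a bound for $|X_0|$.
\end{thm}

Next we consider one infinite sequence of steps, to be used for all horizons. We ask that
\begin{equation}\label{steps}
\sum_k\gamma_k=\infty,\qquad\gamma_k\log k\to0 .
\end{equation}
These are the usual conditions under which a process with bounded errors follows the equation $\dot x=g(x)$; see \cite{Be}.

\begin{thm}\label{t-free}{\bf (Optimal steps for an unknown horizon)}
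Assume $(1)$--$(5)$ and let $0<r\le r_0$.
\begin{enumerate}[$(i)$]
\item If $\gamma_k=bk^{-\rho}$ with $b>0$ and $0<\rho<1$, then as $n\to\infty$,
\[
-\log P_n(\gamma,r)\sim\min\Big\{\frac{b\chi}{1-\rho}\,n^{1-\rho},\ \frac{\Delta_*}{b}\,n^\rho\Big\}.
\]
\item Every sequence satisfying \eqref{steps} obeys
\[
\limsup_{n\to\infty}\frac1{\sqrt n}\log P_n(\gamma,r)\ge-\sqrt{2\chi\Delta_*}\,.
\]
For $\gamma_k=\sqrt{\Delta_*/(2\chi k)}$ the limit exists and equality holds.
\end{enumerate}
\end{thm}

\begin{rem}
Since $\Delta_*(r)\le2r$, part $(ii)$ gives $\limsup n^{-1/2}\log P_n(\gamma,r_n)=0$ whenever $r_n\to0$. Hence, with several zeros, no steps satisfying \eqref{steps} yield a Gaussian moderate deviation principle of speed $\sqrt n$ or more, even for independent and identically distributed noise. The range of speeds in \cite{SYM} is special to the case of one zero.
\end{rem}

In the main theorem the steps $\gamma^{(n)}=(\gamma^{(n)}_1,\dots,\gamma^{(n)}_n)$ may depend on the horizon. They need not be monotone or regular. We only ask that they be small:
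\begin{equation}\label{small}
\max_{1\le k\le n}\gamma^{(n)}_k\log(k+1)\to0 .
\end{equation}
Let $\DD$ be given by \eqref{D}, with $1/\infty=0$. It is positive as soon as one barrier $\Delta_p$, $p\in Z_u$, is finite. If $\DD=0$, we read $1/\sqrt\DD$ as $\infty$.

\begin{thm}\label{t-main}{\bf (Optimal deviation exponent)}
Assume $(1)$--$(5)$. Let $0<r_n\le r_0$ with $n^{1/4}r_n\to\infty$.
\begin{enumerate}[$(i)$]
\item For all steps satisfying \eqref{small},
\[
\liminf_{n\to\infty}\frac1{\sqrt n}\log P_n(\gamma^{(n)},r_n)\ge-\frac1{\sqrt\DD}\,.
\]
\item There are steps satisfying \eqref{small}, nonincreasing in $k$, for which
\[
\lim_{n\to\infty}\frac1{\sqrt n}\log P_n(\gamma^{(n)},r_n)=-\frac1{\sqrt\DD}\,.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The steps in $(ii)$ are constructed explicitly. Suppose that there is one unstable zero $p$ and that $\Delta_p<\infty$. Then the optimal exponent is $\sqrt{2\chi_p\Delta_pn}$. The steps are close to $\sqrt{\Delta_p/(2\chi_pk)}$ for most $k$, and they decrease more quickly during the last $o(n)$ iterations. This final phase makes the exponent independent of the tolerance, in contrast with Theorem \ref{t-free}.
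\end{rem}

\begin{rem}
The noise class of \cite{SYM} corresponds to $d=1$, $G(x,\xi)=\xi$, and the set $\MM$ of all centred laws on $[-K_u,K_u]$ with variance $\sigma^2$. If $\sigma<K_u$, this set contains a law $\mu_0$ as in (5). Bennett's extremal two-point law \cite{Bn} gives
\[
H(x,\theta)=\theta g(x)+\log\frac{\sigma^2e^{K_u|\theta|}+K_u^2e^{-\sigma^2|\theta|/K_u}}{\sigma^2+K_u^2}.
\]
So the theorems give the exact minimax exponents for that class. The barrier $\Delta_p$ is finite if $|g|<K_u$ between $p$ and a neighbouring stable zero.
\end{rem}

\begin{rem}
Our upper bounds are uniform in the starting point, and a supremum dominates an average. Thus Theorems \ref{t-free} and \ref{t-main} remain true if the random start is replaced by the worst deterministic start in a ball whose interior contains $Z$. We do not prove the lower bounds for purely discrete noise, for steps of the annealing order $1/\log k$, or for steps chosen from the observations.
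\end{rem}

\section{Proofs of main results}

By (1) and (3), there is $\gamma^*>0$ such that every sufficiently large closed ball about the origin is mapped into itself by any step of size at most $\gamma^*$. We fix such a ball $\KK$, containing $X_0$ and a neighbourhood of $Z$. In Theorem \ref{t-free} finitely many steps may exceed $\gamma^*$, and we enlarge $\KK$ accordingly. So $X_k\in\KK$ for all $k$.

Put $M=K_u+\max_\KK|g|$. The function $H(x,\cdot)$ is convex, $H(x,0)=0$, and
\begin{equation}\label{Hlip}
|H(x,\theta)-H(y,\theta')|\le C|x-y||\theta|+M|\theta-\theta'|,\qquad x,y\in\KK .
\end{equation}
In particular $L\ge0$. Also $L(x,v)=\infty$ if $|v-g(x)|>K_u$, so paths of finite action that start in $\KK$ stay there.

Let $\Phi_t$ be the flow of $g$, let $\bar X$ be the piecewise linear path with $\bar X(\tau_k)=X_k$, and put $\bn(t)=\min\{k:\tau_k\ge t\}$. If a time interval extends beyond $\tau_n$, we continue the recursion with step $\gamma_n$ and independent admissible noise.

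Lemmas \ref{l-action}--\ref{l-rest} prepare the upper bounds, and Lemmas \ref{l-track}--\ref{l-lower} the lower bounds.

\begin{lem}\label{l-action}
There are $r_0,c_0,c_1>0$ with the following properties.
\begin{enumerate}[$(i)$]
\item The balls $B_{2r_0}(p)$, $p\in Z$, are disjoint, and $V(x,y)\le2|x-y|$ when $x$ and $y$ lie in the same ball.
\item Every Lipschitz path $\varphi$ on $[0,T]$ satisfies
\[
I(\varphi)\ge c_0\big[f(\varphi(T))-f(\varphi(0))\big]+c_1\int_0^T|g(\varphi)|^2dt .
\]
\item For $r\le r_0$ we have $0<\Delta_*\le2r$ and $\Delta_*\le\Delta_p$. The value of $\Delta_*$ does not change if $A_r$ is replaced by its interior.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p\in Z$. By (1) and (2), $H(p,\cdot)$ is nonnegative, and it is at least some $2c>0$ on the unit sphere. By convexity, $H(p,\theta)\ge2c(|\theta|-1)$. By \eqref{Hlip}, $H(x,\theta)\ge c|\theta|-2c$ for $x$ near $p$, so $L(x,v)\le2c$ for $|v|\le c$. Moving along a segment at speed $c$ proves $(i)$.

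Hoeffding's lemma gives $H(x,\theta)\le\langle\theta,g(x)\rangle+K_u^2|\theta|^2/2$. Take $c_0=2K_0/K_u^2$ and $c_1=c_0K_0$. Then (4) gives $H(x,c_0\nabla f(x))\le-c_1|g(x)|^2$, which implies $(ii)$.

Decrease $r_0$ so that $B_{2r_0}(q)$ lies in the basin of $q$ for each $q\in Z_s$. Then $f>f(q)$ on the sphere $\partial B_r(q)$. Every path from $q$ to $A_r$ meets this sphere, so $(ii)$ gives $\Delta_*>0$. If we stop the path on the sphere and prolong it slightly outwards, it ends in the interior of $A_r$, and by $(i)$ the added action is arbitrarily small. Finally, $\Delta_*\le2r$ by $(i)$, and $\Delta_*\le\Delta_p$ because $Z_u\subset A_r$.
\end{proof}

Let $\mathcal C_T$ be the set of $M$-Lipschitz paths from $[0,T]$ to $\KK$. It is compact in the uniform norm. The next lemma is the upper bound of Freidlin and Wentzell \cite{FW}, in the form needed for unequal steps and martingale noise.

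\begin{lem}\label{l-fw}
Let $F\subset\mathcal C_T$ be closed and let $a<\inf_FI$. If $\hat\gamma$ is small enough and $\gamma_j\le\hat\gamma$ for all $j>k$, then for every admissible noise,
\[
\pp\big(\bar X(\tau_k+\cdot)\in F\,\big|\,\FF_k\big)\le e^{-a/\hat\gamma}.
\]
\end{lem}

\begin{proof}
Take $a<a'<\inf_FI$. For a step function $\theta:[0,T]\to\rr^d$ let
\[
I_\theta(\varphi)=\int_0^T\big[\langle\theta,\dot\varphi\rangle-H(\varphi,\theta)\big]dt .
\]
This functional is continuous on $\mathcal C_T$. Moreover $I=\sup_\theta I_\theta$. To see this, restrict the supremum in $L$ to an increasing sequence of finite sets with dense union, use monotone convergence, and approximate the maximizers in $L^1$ by step functions. By compactness, finitely many of the open sets $\{I_\theta>a'\}$ cover $F$.

Since $H(x,\cdot)$ is convex and vanishes at $0$, every $w\in\rr^d$ and $j\ge k$ satisfy
\[
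\log\ee\big[e^{\langle w,X_{j+1}-X_j\rangle/\hat\gamma}\,\big|\,\FF_j\big]
\le H\Big(X_j,\frac{\gamma_{j+1}}{\hat\gamma}w\Big)\le\frac{\gamma_{j+1}}{\hat\gamma}H(X_j,w).
\]
Put $w_j=\theta(\tau_j-\tau_k)$. Up to an error $O(\hat\gamma)$, the variable $I_\theta(\bar X(\tau_k+\cdot))$ is the sum of $\langle w_j,X_{j+1}-X_j\rangle-\gamma_{j+1}H(X_j,w_j)$ over $k\le j<\bn(\tau_k+T)$. Hence $\ee[e^{I_\theta/\hat\gamma}\,|\,\FF_k]\le C$. By Markov's inequality, the probability in question is at most $Ce^{-a'/\hat\gamma}$.
\end{proof}

We now bound the probability of resting at an unstable zero. The rate $\chi_p$ is the one found for diffusions by Kifer \cite{K}. This is the only place where the covariance must be the same for all $\mu\in\MM$.

\begin{lem}\label{l-rest}
Let $p\in Z_u$ and $0<\lambda_p<\chi_p$. There are $\eta_0,C>0$ such that, if $\gamma_1\ge\dots\ge\gamma_n$ and $\gamma_1$ is small enough, then for every admissible noise and $k\le l\le n$,
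\[
\pp\big(X_j\in B_{\eta_0}(p)\text{ for }k\le j\le l\,\big|\,\FF_k\big)\le C\gamma_n^{-C}e^{-\lambda_p(\tau_l-\tau_k)} .
\]
\end{lem}

\begin{proof}
{\bf Step 1: Coordinates.} Take $p=0$. Let $\rr^d=E^u\oplus E^s$ be the splitting of $Dg(0)$ into unstable and stable subspaces, and write $x=x^u+x^s$. Let $\Pi:\rr^d\to E^u$ be the map $x\mapsto x^u$, and let $J$ be the restriction of $Dg(0)$ to $E^u$. Then $\tr J=\chi_p$.

By the stable manifold theorem, the local stable manifold is a graph $x^u=w(x^s)$, where $w$ is $C^2$, $w(0)=0$ and $Dw(0)=0$. Put $h(x)=x^u-w(x^s)$. The $C^1$ function $Dh\,g-Jh$ vanishes on $\{h=0\}$ and has derivative zero at the origin. Using $(h,x^s)$ as coordinates, we obtain
\begin{equation}\label{hg}
|Dh(x)g(x)-Jh(x)|=o(1)\,|h(x)|\qquad\text{as }x\to0 .
\end{equation}

{\bf Step 2: A test function.} The matrix $\Gamma=\Pi\Gamma_p\Pi^T$ is positive definite on $E^u$. Let $Q$ be the inverse of $\int_0^\infty e^{-tJ}\Gamma e^{-tJ^T}dt$. Then
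\[
QJ+J^TQ=Q\Gamma Q,\qquad\tr(Q\Gamma)=2\chi_p .
\]
For $y\in E^u$ put $u(y)=\frac12\langle y,Qy\rangle$ and $\psi(y)=(a+u(y))^{-\kappa}$, where $\kappa>0$, $0<\eps<1$ and $a=(\kappa+1)/(1-\eps)$. For the operator $\mathcal L=\langle Jy,\nabla\rangle+\frac12\tr(\Gamma\nabla^2)$ we compute
\[
\frac{\mathcal L\psi}{\psi}=-\frac{\kappa}{a+u}\Big[\chi_p+\frac{\langle Qy,\Gamma Qy\rangle}2\Big(1-\frac{\kappa+1}{a+u}\Big)\Big].
\]
The factor in round brackets is at least $\eps$. For large $\kappa$ we have $\eps\langle Qy,\Gamma Qy\rangle/2\ge\chi_pu/a$ for all $y$, and therefore $\mathcal L\psi\le-(\kappa\chi_p/a)\psi$. Fix $\eps$ small and then $\kappa$ large, so that this holds and $\kappa\chi_p/a>\lambda_p$.

{\bf Step 3: Iteration.} Suppose that $|X_j|<\eta_0$. Write $t=\gamma_{j+1}$, $y=h(X_j)/\sqrt t$ and $y'=h(X_{j+1})/\sqrt t$. Then $|y'-y|\le C\sqrt t$. By \eqref{hg}, (1) and (2),
\begin{gather*}
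\big|\ee[y'-y\,|\,\FF_j]-tJy\big|\le o(1)\,t(1+|y|),\\
\ee[(y'-y)(y'-y)^T\,|\,\FF_j]=t(\Gamma+o(1)),
\end{gather*}
where $o(1)$ tends to zero uniformly as $\eta_0,\gamma_1\to0$. The function $|y||\nabla\psi|$ and the derivatives of $\psi$ up to order three are bounded by $C\psi$. Also $\psi$ varies by a bounded factor on unit balls. For small $\eta_0$ and $\gamma_1$, Taylor's formula gives
\[
\ee[\psi(y')\,|\,\FF_j]\le\psi(y)+t\mathcal L\psi(y)+o(1)\,t\psi(y)\le e^{-\lambda_pt}\psi(y).
\]
Replacing $t$ by the next, smaller step can only decrease $\psi(h(X_{j+1})/\sqrt t)$. We may therefore iterate the inequality from $k$ to $l$, on the event that the process stays in the ball. Initially $\psi\le C$. At the end, $\psi(h(X_l)/\sqrt{\gamma_l})\ge c\gamma_n^\kappa$ on that event. This proves the lemma.
\end{proof}

For the lower bounds we only need independent $\xi_j$, independent of $X_0$. Let $F_{k,l}(x)$ be the value at step $l$ of the recursion started from $x$ at step $k$. This random map depends only on $\xi_{k+1},\dots,\xi_l$. In the next three lemmas all the $\xi_j$ have law $\mu_0$.

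\begin{lem}\label{l-track}
Let $T,\zeta>0$. If $\hat\gamma$ is small enough and $\gamma_j\le\hat\gamma$ for $j>k$, then with probability at least $1-Ce^{-c/\hat\gamma}$,
\[
\|F_{k,l}-\Phi_{\tau_l-\tau_k}\|_{C^1(\KK)}\le\zeta\qquad\text{whenever }0\le\tau_l-\tau_k\le T .
\]
\end{lem}

\begin{proof}
For fixed $x$, Gronwall's lemma bounds $|F_{k,l}(x)-\Phi_{\tau_l-\tau_k}(x)|$ by
\[
C\hat\gamma+C\max_{k<i\le l}\Big|\sum_{j=k+1}^i\gamma_jU_j\Big| .
\]
Since $\sum_{j=k+1}^l\gamma_j^2\le T\hat\gamma$, the maximal Azuma--Hoeffding inequality shows that this exceeds a given positive number with probability at most $Ce^{-c/\hat\gamma}$. By the chain rule, the maps $F_{k,l}-\Phi_{\tau_l-\tau_k}$ lie in a fixed bounded subset of $C^2(\KK)$. An element of this set has $C^1$ norm at most $\zeta$ once it is small enough on a fine enough finite net. A union bound over the net finishes the proof.
\end{proof}

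The following estimate is a random version of the volume lemma of Bowen and Ruelle \cite{BR}. Its proof fixes the noise and varies the starting point, so it needs no regularity of the steps.

\begin{lem}\label{l-volume}
Let $p\in Z_u$, $r\le r_0$ and $\eps,\eta>0$. There is $c>0$ such that, if all steps are small enough, then for $k\le n$,
\[
\int_{B_\eta(p)}\pp\big(F_{k,n}(x)\in A_r\big)\,dx\ge c\,e^{-(\chi_p+\eps)(\tau_n-\tau_k)} .
\]
\end{lem}

\begin{proof}
Take $p=0$, keep the notation $E^u,E^s,\Pi,J$, and let $J'$ be the restriction of $Dg(0)$ to $E^s$. Choose norms on $E^u$ and $E^s$ for which $e^{-J}$ and $e^{J'}$ have norm at most some $\vartheta<1$. Put $\|x\|=\max(\|x^u\|,\|x^s\|)$. Fix $0<\omega<1-\vartheta$ so small that every operator within $\omega$ of $e^J$ has determinant of modulus at most $e^{\chi_p+\eps/2}$. Let $\mathcal B=\mathcal B^u\times\mathcal B^s$ be the box $\{\|x\|\le\varrho\}$, with $\varrho$ small enough that $\mathcal B\subset B_\eta(0)$.

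Cut the steps $k+1,\dots,n$ into $N$ consecutive blocks, each ending as soon as its steps add up to at least $1$, and a remainder whose steps add up to less than $1$. Then $N\le\tau_n-\tau_k$. Write the map of the $i$-th block as $F_i(x)=e^{Dg(0)}x+R_i(x)$. Consider the event that
\[
\|R_i\|\le\omega\varrho,\qquad\|DR_i\|\le\omega\qquad\text{on }\mathcal B,\quad1\le i\le N,
\]
and that the map of the remainder sends $\mathcal B$ into $A_r$. Take $\varrho$ small, and then the steps small. By Lemma \ref{l-track} and independence, this event has probability at least $\frac12e^{-\eps N/2}$. Fix a realization in it.

For $a\in\mathcal B^s$ and $a'\in\mathcal B^u$, consider the equations $x_0^s=a$, $x_N^u=a'$ and
\[
x_i^s=e^{J'}x_{i-1}^s+R_i^s(x_{i-1}),\qquad x_{i-1}^u=e^{-J}\big(x_i^u-R_i^u(x_{i-1})\big),\qquad1\le i\le N .
\]
Their right sides define a contraction of $\mathcal B^{N+1}$ into itself, with constant $\vartheta+\omega$. Its fixed point is an orbit $x_i=F_i(x_{i-1})$ in $\mathcal B$. Let $S_a$ be the set of $u\in\mathcal B^u$ such that the orbit of $u+a$ stays in $\mathcal B$ for all $N$ blocks. We have shown that
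\[
\Psi_a(u)=\Pi\,F_N\circ\dots\circ F_1(u+a)
\]
maps $S_a$ onto $\mathcal B^u$.

On $\mathcal B$, each $DF_i$ preserves the cone $\{\|v^s\|\le\|v^u\|\}$. Along an orbit in $\mathcal B$, the successive images of $E^u$ are therefore graphs over $E^u$ with slope at most $1$. It follows that on $S_a$ the derivative $D\Psi_a$ is a product of $N$ operators, each within $\omega$ of $e^J$. The area formula gives
\[
\Leb(S_a)\ge e^{-(\chi_p+\eps/2)N}\Leb(\mathcal B^u).
\]
Integrate over $a\in\mathcal B^s$ and take expectations.
\end{proof}

\begin{lem}\label{l-spread}
There is $C_0$ such that the following holds for all small $\eta>0$. If $p\in Z$, $x\in B_\eta(p)$ and $C_0\eta\le\tau_l-\tau_k\le3C_0\eta$, then the law of $F_{k,l}(x)$ dominates $e^{-C_0(l-k)}\Leb$ on $B_\eta(p)$.
\end{lem}

\begin{proof}
Write $B=B_{c_*/2}(0)$, $B'=B_{c_*/4}(0)$ and $N=l-k$. Choose $C_0\ge8/c_*$ with $e^{-C_0}\le c_*\Leb(B')$. For $y$ in a neighbourhood of $p$, the law of the velocity $g(y)+G(y,\xi)$ dominates $c_*\Leb$ on $B$. If $\eta$ is small, a path from $x$ with velocities in $B$ stays in that neighbourhood until step $l$. So the joint law of the $N$ velocities dominates $c_*^N\Leb$ on $B^N$.

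The image of this measure under $(v_j)\mapsto x+\sum_j\gamma_jv_j$ has a density, which is a convolution of rescaled indicator functions. Let $z\in B_\eta(p)$ and $w=(z-x)/(\tau_l-\tau_k)$. Then $w+B'\subset B$. Hence the density at $z$ is at least $(c_*\Leb(B'))^N\phi(0)$, where $\phi$ is the density of $\sum_j\gamma_jW_j$ and the $W_j$ are independent and uniform on $B'$. Convolution preserves log-concavity, so $\phi$ is even and log-concave, and it is largest at $0$. Its support has volume at most $1$ when $\eta$ is small. Thus $\phi(0)\ge1$.
\end{proof}

The climb is produced by the standard change of measure. The point of the next lemma is the form of its cost. It is a convolution of a fixed function with the counting measure of the times $\tau_k$, however irregular these are. Call $\ell$ a \emph{profile of length $T$} if it is a nonnegative step function that vanishes outside $(0,T]$.

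\begin{lem}\label{l-climb}
Let $q\in Z_s$, $y\ne q$, $V(q,y)<a<\infty$ and $\eta>0$. There are $T,\delta,\eta'>0$ and a profile $\ell$ of length $T$, with $\int\ell\le a$, having the following property. If $\gamma_k\log(k+1)\le\delta$ for all $k$, and $T\le t\le\tau_n$, then some independent admissible noise satisfies
\[
\pp\big(X_{\bn(t)}\in B_\eta(y)\big)\ge\frac14\,\pp\big(X_0\in B_{\eta'}(q)\big)\exp\Big(-\sum_{k\ge0}\ell(t-\tau_k)\Big).
\]
\end{lem}

\begin{proof}
{\bf Step 1: A piecewise constant control.} A control is a pair $(\mu,\nu)$, where $\mu\in\MM$ and $\nu$ is a probability measure with $\log(d\nu/d\mu)$ bounded. Put
\[
g_\nu(x)=g(x)+\int G(x,\xi)\nu(d\xi),\qquad\Ent(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu .
\]
Let $\mathcal P(x)$ be the set of pairs $(g_\nu(x),e)$ with $(\mu,\nu)$ a control and $e\ge\Ent(\nu|\mu)$. By the Gibbs variational formula,
\[
\sup_{(v,e)\in\mathcal P(x)}\big\{\langle\theta,v\rangle-e\big\}=H(x,\theta).
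\]
By convex duality, the closed convex hull of $\mathcal P(x)$ is the epigraph of $L(x,\cdot)$. The fields $g_\nu$ are uniformly Lipschitz on $\KK$, so the Hausdorff distance between $\mathcal P(x)$ and $\mathcal P(x')$ is at most $C|x-x'|$.

Take a path $\varphi:[0,T]\to\KK$ from $q$ to $y$ with $I(\varphi)<a$. Cut $[0,T]$ into intervals of length $h$, with left endpoints $t_i$. The average of $(\dot\varphi,L(\varphi,\dot\varphi))$ over the $i$-th interval lies within $Ch$ of a finite convex combination of points of $\mathcal P(\varphi(t_i))$. Subdivide the interval according to the weights of this combination. This gives a piecewise constant control $(\mu_s,\nu_s)_{0\le s<T}$ such that
\begin{gather*}
\int_0^T\Ent(\nu_s|\mu_s)\,ds\le I(\varphi)+Ch,\\
\sup_{u\le T}\Big|\varphi(u)-q-\int_0^ug_{\nu_s}(\varphi(s))\,ds\Big|\le Ch .
\end{gather*}
Take $h$ and $\eta''$ small. Then the first integral is less than $a$. By Gronwall's lemma, every solution of $\dot x(s)=g_{\nu_s}(x(s))$ that starts in $B_{\eta''}(q)$ lies in $B_{\eta/2}(y)$ at time $T$. Define
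\[
\ell(T-s)=\Ent(\nu_s|\mu_s)+\eps',\qquad0\le s<T,
\]
with $\eps'>0$ so small that $\int\ell\le a$.

We choose the noise as follows. If $s=\tau_k-t+T$ lies in $[0,T)$, then $\xi_{k+1}$ has the law $\mu_s$ of the control. All other $\xi_j$ have the law given by condition (5).

{\bf Step 2: Waiting at $q$.} Choose $\eta'$ and $T_0$ such that $\Phi_s$ maps $B_{\eta'}(q)$ into $B_{\eta''/2}(q)$ for all $s\ge0$, and into $B_{\eta'/2}(q)$ for $s\ge T_0$. Apply Lemma \ref{l-track} with $\zeta=\eta'/2$ to consecutive blocks of duration between $T_0$ and $T_0+1$, up to step $\bn(t-T)$. The last block may be shorter. All steps after $k$ are at most $\delta/\log(k+2)$. So the probability that the estimate fails in some block is at most $C\sum_{k\ge0}(k+2)^{-c/\delta}$, which is below $1/2$ for small $\delta$. Given $X_0\in B_{\eta'}(q)$, we thus have $X_{\bn(t-T)}\in B_{\eta''}(q)$ with probability at least $1/2$.

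{\bf Step 3: The climb.} Start at step $\bn(t-T)$ from any point of $B_{\eta''}(q)$. Let $N=\bn(t)-\bn(t-T)$, and let $\mathbb Q$ be obtained by replacing $\mu_s$ with $\nu_s$ in these $N$ steps. Under $\mathbb Q$ the recursion is an Euler scheme for $\dot x=g_{\nu_s}(x)$ with bounded martingale errors. By Doob's inequality and Gronwall's lemma, $\mathbb Q(X_{\bn(t)}\in B_\eta(y))\ge3/4$ for small $\delta$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\pp)$ is a sum of $N$ independent bounded terms, and its mean is $\sum_k\ell(t-\tau_k)-\eps'N$. By Chebyshev's inequality it exceeds $\sum_k\ell(t-\tau_k)$ with probability at most $C/N$. This is below $1/4$ for small $\delta$, because $N\ge c/\delta$. So the conditional $\pp$-probability of ending in $B_\eta(y)$ is at least $\frac12\exp(-\sum_k\ell(t-\tau_k))$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{lem}\label{l-lower}
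Let $r\le r_0$ and $\eps>0$. There are $T,\delta,C>0$ and, for each $p\in Z_*$ with $\Delta_p<\infty$, a profile $\ell_p$ of length $T$ with $\int\ell_p\le\Delta_p+\eps$, such that the following holds. If $\gamma_k\log(k+1)\le\delta$ for all $k$, then
\begin{equation}\label{low-a}
-\log P_n(\gamma,r)\le(\chi+\eps)\tau_n+C .
\end{equation}
Moreover, for $T\le t\le\tau_n$ and $p\in Z_u$ with $\Delta_p<\infty$,
\begin{align}
-\log P_n(\gamma,r)&\le\sum_{k\ge0}\ell_p(t-\tau_k)+(\chi_p+\eps)(\tau_n-t)+C,\label{low-b}\\
-\log P_{\bn(t)}(\gamma,r)&\le\sum_{k\ge0}\ell_*(t-\tau_k)+C .\label{low-c}
\end{align}
If instead $\gamma$ satisfies \eqref{steps}, then \eqref{low-a} and \eqref{low-c} hold for all large $n$ and $t$, with $C$ depending on $\gamma$.
\end{lem}

\begin{proof}
Fix $\eta\le c_*$ so small that Lemma \ref{l-spread} applies and $2C_0^2\eta\le\eps/2$. Inequality \eqref{low-a} follows from (5) and Lemma \ref{l-volume}, used with $k=0$ at a zero with $\chi_p=\chi$. Inequality \eqref{low-c} follows from Lemma \ref{l-action}$(iii)$ and Lemma \ref{l-climb}, used with a small ball inside $A_r$.

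For \eqref{low-b}, choose $q\in Z_s$ with $V(q,p)=\Delta_p$. Let $\ell$ be the profile of Lemma \ref{l-climb} for $y=p$ and $a=\Delta_p+\eps/2$, and put
\[
\ell_p(s)=C_0\mathbf 1_{(0,2C_0\eta]}(s)+\ell(s-2C_0\eta).
\]
Then $\int\ell_p\le\Delta_p+\eps$. Use Lemma \ref{l-climb} to reach $B_\eta(p)$ at step $\bn(t-2C_0\eta)$, and let the noise have law $\mu_0$ afterwards. For small $\delta$, Lemma \ref{l-spread} applies between that step and step $\bn(t)$. It shows that the law of $X_{\bn(t)}$ dominates
\[
c\exp\Big(-\sum_{k\ge0}\ell_p(t-\tau_k)\Big)\Leb\qquad\text{on }B_\eta(p).
\]
Now Lemma \ref{l-volume} gives \eqref{low-b}. We take for $T$ the largest length of these profiles.

The law of $X_0$ was used only through the fact that it dominates a positive multiple of $\Leb$ on $B_\eta(Z)$, and the multiple affects only $C$. Suppose that \eqref{steps} holds, and choose $k_0$ with $\gamma_k\log(k+1)\le\delta$ for $k>k_0$. Start with noise of law $\mu_0$. By (5) and induction on $k$, the law of $X_k$ charges every neighbourhood of every zero. Put $k_1=\bn(\tau_{k_0}+2C_0\eta)$. By Lemma \ref{l-spread}, the law of $X_{k_1}$ dominates a positive multiple of $\Leb$ on $B_\eta(Z)$. The last assertion follows by applying the first part to $(X_{k_1+j})_{j\ge0}$.
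\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-ineq}}]
We cut the path at its visits to the zeros, as in \cite{FW}, and charge both the passages and the rests. We decrease $\delta$ whenever necessary.

{\bf Step 1: Choice of constants.} Fix $\eta_0<r$ such that Lemma \ref{l-rest} holds for every $p\in Z_u$. There is $c_2>0$ such that $c_1\int|g(\varphi)|^2dt\ge3c_2$ for every $M$-Lipschitz path that crosses an annulus $\{\eta_0/2\le|x-p|\le\eta_0\}$ with $p\in Z$. Put $C_1=c_0(\max_\KK f-\min_\KK f)$, and fix $R>C_1+c_2+\max_{p\in Z_*}D_p$.

Choose $\eta<\eta_0/2$ and $\eps\in(0,1)$ so small that $c_0|f-f(p)|\le c_2/2$ on $B_\eta(p)$ for all $p\in Z$, that $2\eta<\Delta_*-D_*$, and that
\begin{equation}\label{eta}
(1-\eps)\big(\Delta_p\wedge R-5|Z|\eta\big)\ge D_p,\qquad p\in Z_u .
\end{equation}
Put $\bar\lambda=\max_{p\in Z_*}\lambda_p$. For $p,p'\in Z$ define
\[
v(p,p')=\max\big\{0,\ V(p,p')\wedge R-5\eta,\ c_0(f(p')-f(p))+c_2\big\}\le R .
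\]

{\bf Step 2: Passages.} For $k\le l$, let $O_{k,l}$ be the event that $X_j\notin B_\eta(Z)$ for all $k<j<l$. Let $O_{k,l}(p,p')$ be the event that, in addition,
\[
X_k\in B_\eta(p),\qquad X_l\in B_\eta(p'),\qquad\max_{k\le j\le l}|X_j-p|\ge\eta_0 .
\]
Let $O_{k,l}^*$ be the event that $O_{k,l}$ occurs, $X_k\in B_\eta(Z_s)$ and $X_l\in A_r$. We claim that
\begin{align}
\pp(O_{k,l}\,|\,\FF_k)&\le Ce^{-\bar\lambda(\tau_l-\tau_k)},\label{e1}\\
\pp(O_{k,l}(p,p')\,|\,\FF_k)&\le Ce^{-v(p,p')/\gamma_{k+1}-\bar\lambda(\tau_l-\tau_k)},\label{e2}\\
\pp(O^*_{k,l}\,|\,\FF_k)&\le Ce^{-D_*/\gamma_{k+1}-\bar\lambda(\tau_l-\tau_k)}.\label{e3}
\end{align}

By Lemma \ref{l-action}$(ii)$, there is $T$ such that every path in $\mathcal C_T$ that avoids $B_{\eta/2}(Z)$ has action at least $R+2$. Put $i=\lfloor(\tau_l-\tau_k)/(T+1)\rfloor$, and suppose first that $i\ge1$. On $O_{k,l}$ the path $\bar X$ avoids $B_{\eta/2}(Z)$ throughout $[\tau_k,\tau_l]$. Applying Lemma \ref{l-fw} on $i$ consecutive intervals, we get
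\[
\pp(O_{k,l}\,|\,\FF_k)\le e^{-(R+1)i/\gamma_{k+1}}\le e^{-R/\gamma_{k+1}-\bar\lambda(\tau_l-\tau_k)},
\]
provided $1/\gamma_1\ge2\bar\lambda(T+1)$. This gives all three bounds.

Suppose now that $\tau_l-\tau_k<T+1$. Then $e^{\bar\lambda(\tau_l-\tau_k)}$ is bounded, so \eqref{e1} is trivial. Consider the closed set of paths in $\mathcal C_{T+1}$ that start in $\bar B_\eta(p)$, reach distance $\eta_0$ from $p$, and later meet $\bar B_\eta(p')$. By Lemma \ref{l-action}, their action is at least
\[
\max\big\{V(p,p')-4\eta,\ c_0(f(p')-f(p))+2c_2\big\}.
\]
This exceeds $v(p,p')$ unless $v(p,p')=0$, in which case \eqref{e2} is trivial. So \eqref{e2} follows from Lemma \ref{l-fw}. In the same way, paths that start in $\bar B_\eta(Z_s)$ and meet $A_r$ have action at least $\Delta_*-2\eta>D_*$. This gives \eqref{e3}.

{\bf Step 3: Paths that visit a stable zero.} Suppose that $X_n\in A_r$, and that there is a last index $m\le n$ with $X_m\in B_\eta(Z_s)$. Say $X_m\in B_\eta(p_0)$. Since $\eta<r$, we have $m<n$. If the process does not visit $B_\eta(Z)$ after $m$, then $O^*_{m,n}$ occurs. Summing \eqref{e3} over $m$ gives a bound of the required form.

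Otherwise put $b_0=m$ and define indices $a_i\le b_i\le n$ recursively. Let $a_i$ be the first index after $b_{i-1}$ at which the process is in $B_\eta(Z)$, say in $B_\eta(p_i)$. Let $b_i$ be the largest index $j\in[a_i,n]$ such that $X_j\in B_\eta(p_i)$ and $X_{a_i},\dots,X_j\in B_{\eta_0}(p_i)$. The construction stops after $N\ge1$ stages, and $p_1,\dots,p_N\in Z_u$. The events $O_{b_{i-1},a_i}(p_{i-1},p_i)$ occur for $1\le i\le N$, and so does $O_{b_N,n}$.

Fix $N$ and all these indices and zeros. Let $p$ be one of $p_1,\dots,p_N$ for which $\lambda_p$ is smallest, and put $S=\sum_{i=1}^Nv(p_{i-1},p_i)$. Condition successively, using \eqref{e1}, \eqref{e2} and Lemma \ref{l-rest}. As the steps are nonincreasing and $\gamma_n\ge1/n$, the probability of this itinerary is at most
\begin{equation}\label{itin}
n^{C(N+1)}\exp\Big(-\frac S{\gamma_{m+1}}-\lambda_p(\tau_n-\tau_m)\Big).
\end{equation}

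We bound $S$ in two ways. The third term in the definition of $v$ telescopes, so $S\ge(c_2N-C_1)_+$. Erasing loops leaves a walk from $p_0$ to $p$ with at most $|Z|$ edges. Since $v\ge0$ and $V\wedge R$ satisfies the triangle inequality, $S\ge\Delta_p\wedge R-5|Z|\eta$. Taking a convex combination and using \eqref{eta}, we obtain
\[
S\ge D_p+\eps(c_2N-C_1)_+ .
\]
There are at most $n^{C(N+1)}$ itineraries with $N$ stages, and $e^{-1/\gamma_{m+1}}\le n^{-1/\delta}$. For small $\delta$,
\begin{equation}\label{sumN}
\sum_{N\ge0}n^{2C(N+1)}\,n^{-\eps(c_2N-C_1)_+/\delta}\le n^{C'} .
\end{equation}
Hence the sum of \eqref{itin} over all itineraries is at most
\[
n^{C'}\max_{p\in Z_u}\ \max_{0\le m<n}\exp\Big(-\frac{D_p}{\gamma_{m+1}}-\lambda_p(\tau_n-\tau_{m+1})\Big).
\]

{\bf Step 4: The remaining paths.} Suppose that $X_0,\dots,X_n$ all avoid $B_\eta(Z_s)$. If they avoid $B_\eta(Z)$, apply \eqref{e1} to $O_{0,n}$. Otherwise use the same decomposition, with $a_1\ge0$ the first visit to $B_\eta(Z)$, and estimate the initial piece $O_{0,a_1}$ by \eqref{e1}. An itinerary with $N$ stages now has probability at most
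\[
n^{C(N+1)}\exp\big(-(c_2(N-1)-C_1)_+/\gamma_1-\lambda\tau_n\big).
\]
Summing as in \eqref{sumN} gives $n^{C'}e^{-\lambda\tau_n}$. This completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-free}}]
$(i)$ Since $\tau_n=bn^{1-\rho}/(1-\rho)+O(1)$, we must show that
\[
-\log P_n(\gamma,r)\sim\min\{\chi\tau_n,\Delta_*/\gamma_n\}.
\]
The ratios $\gamma_k/\gamma_n$ tend to $1$ uniformly over $\tau_n-T\le\tau_k\le\tau_n$. Hence $\gamma_n\sum_k\ell_*(\tau_n-\tau_k)\to\int\ell_*$. The upper bound for $-\log P_n$ now follows from \eqref{low-a} and \eqref{low-c}, because $\eps$ is arbitrary.

For the lower bound, take $0<D<\Delta_*$ and $0<\lambda<\chi$. Apply Theorem \ref{t-ineq}, with all $D_p=D$ and all $\lambda_p=\lambda$, to the process restarted at step $k_n=\lceil(\log n)^{2/\rho}\rceil$. The discarded time $\tau_{k_n}$ is at most a power of $\log n$. If $\rho>1/2$, then $D/\gamma_m-\lambda\tau_m$ is bounded below, so
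\[
D/\gamma_m+\lambda(\tau_n-\tau_m)\ge\lambda\tau_n-C .
\]
If $\rho\le1/2$, put $u=m/n$. Since $u^\rho\ge u^{1-\rho}$,
\[
\frac D{\gamma_m}+\lambda(\tau_n-\tau_m)=u^\rho\frac D{\gamma_n}+(1-u^{1-\rho})\lambda\tau_n+O(1)\ge\min\Big\{\frac D{\gamma_n},\lambda\tau_n\Big\}-C .
\]
In both cases we conclude by letting $D\uparrow\Delta_*$ and $\lambda\uparrow\chi$.

$(ii)$ Suppose that $0<a<\liminf_n\big(-n^{-1/2}\log P_n(\gamma,r)\big)$. By \eqref{low-c}, there is $t_0>0$ such that
\[
a\sqrt{\bn(t)}\le\sum_{k\ge0}\ell_*(t-\tau_k),\qquad t\ge t_0 .
\]
Integrate from $t_0$ to $t$. Only the $\bn(t)$ indices with $\tau_k<t$ contribute, and each contributes at most $\Delta_*+\eps$. Writing $Y(t)=\int_{t_0}^t\sqrt{\bn(s)}\,ds$ and $\beta=a/(\Delta_*+\eps)$, we get
\[
\beta Y(t)\le\bn(t).
\]
Thus $Y'\ge\sqrt{\beta Y}$ almost everywhere. Since $Y>0$ on $(t_0,\infty)$, it follows that $\sqrt{Y(t)}\ge\sqrt\beta\,(t-t_0)/2$, and so $\sqrt{\bn(t)}\ge\beta(t-t_0)/2$.

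Taking $t=\tau_n$ gives $\tau_n\le t_0+2\sqrt n/\beta$. Then \eqref{low-a} yields $a\le2(\chi+\eps)/\beta$, that is, $a^2\le2(\chi+\eps)(\Delta_*+\eps)$. Letting $\eps\to0$ proves the inequality. The last assertion is part $(i)$ with $\rho=1/2$ and $b=\sqrt{\Delta_*/(2\chi)}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-main}}]
{\bf Step 1: No steps can do better.} To prove $(i)$ we may assume that $\DD>0$. Since $P_n$ decreases with the tolerance, we may also assume that $r_n=r_0$. Suppose that $a>0$ and that $-\log P_n(\gamma^{(n)},r_0)\ge a\sqrt n$ for infinitely many $n$. Fix $\eps>0$. By \eqref{small}, Lemma \ref{l-lower} applies when $n$ is large. With the constant $C$ of that lemma, put $\Theta=a\sqrt n-C$ and
\[
\beta(t)=\max_{p\in Z_u:\ \Delta_p<\infty}\frac{\big(\Theta-(\chi_p+\eps)(\tau_n-t)\big)_+}{\Delta_p+\eps},\qquad t\le\tau_n .
\]
By \eqref{low-a}, $\beta(t)=0$ for $t\le0$. Therefore
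\[
\int_0^{\tau_n}\beta(t)\,dt=\Theta^2\DD_\eps,
\]
where $\DD_\eps$ is given by \eqref{D} with $\chi_p+\eps$ and $\Delta_p+\eps$ in place of $\chi_p$ and $\Delta_p$.

The function $\beta$ is the positive part of a maximum of affine functions. So $[0,\tau_n)$ splits into at most $|Z|$ intervals $[u,w)$, on each of which one zero $p$ attains the maximum. For $u+T\le t<w$, inequality \eqref{low-b} gives
\[
(\Delta_p+\eps)\beta(t)\le\sum_{k\ge0}\ell_p(t-\tau_k).
\]
Only indices with $u\le\tau_k<w$ contribute to the sum. Integrating in $t$, we find
\[
\int_u^w\beta(t)\,dt\le T\max\beta+\#\{k:u\le\tau_k<w\}.
\]
There are exactly $n$ indices with $0\le\tau_k<\tau_n$, and $\max\beta=O(\sqrt n)$. Summing over the intervals gives $\Theta^2\DD_\eps\le n+O(\sqrt n)$. Hence $a^2\DD_\eps\le1$. Since $\DD_\eps\to\DD$ as $\eps\to0$, part $(i)$ follows.

{\bf Step 2: The main phase.} For each $q\in Z_s$ choose an inner product $\langle\cdot,\cdot\rangle_q$, with norm $\|\cdot\|_q$, such that
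\begin{equation}\label{local}
\langle y,g(q+y)\rangle_q\le-\alpha\|y\|_q^2\qquad\text{for }\|y\|_q\le\varrho,
\end{equation}
where $\alpha,\varrho>0$ do not depend on $q$. Fix $r\le r_0$ such that $|y|<r$ implies $\|y\|_q\le\varrho/2$ for all $q$. Put $N=\lceil n^{3/4}/r_n\rceil$ and $n_1=n-N$. Then $N=o(n)$ and $Nr_n^2/\sqrt n\to\infty$.

Choose $D_p,\lambda_p,\lambda$ as in Theorem \ref{t-ineq} for this $r$, and let $\eps>0$. Define
\begin{gather*}
B(s)=\max\Big\{\eps,\ \max_{p\in Z_*}\frac{1-\lambda_ps}{D_p}\Big\},\\
\DD'=\int_0^{1/\lambda}B(s)\,ds,\qquad\Theta=\sqrt{\frac{n_1}{\DD'+\eps}} .
\end{gather*}
The first $n_1$ steps are defined backwards, by $s_{n_1}=0$ and
\[
\gamma_k=\frac1{\Theta B(s_k/\Theta)},\qquad s_{k-1}=s_k+\gamma_k,\qquad k=n_1,\dots,1 .
\]
Thus $s_k=\tau_{n_1}-\tau_k$. Since $B$ is nonincreasing, the steps are nonincreasing in $k$. They lie between $1/(\Theta B(0))$ and $1/(\Theta\eps)$. By construction,
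\[
\frac{D_p}{\gamma_m}+\lambda_p(\tau_{n_1}-\tau_m)\ge\Theta\qquad(p\in Z_*,\ 1\le m\le n_1).
\]
Comparing a Riemann sum of the monotone function $B$ with its integral gives
\[
n_1=\Theta\sum_{k=1}^{n_1}B(s_k/\Theta)(s_{k-1}-s_k)\le\Theta^2\int_0^{s_0/\Theta}B(s)\,ds+\frac{B(0)}\eps .
\]
Since $n_1=\Theta^2(\DD'+\eps)$, this forces $\lambda\tau_{n_1}=\lambda s_0\ge\Theta$ for large $n$. By Theorem \ref{t-ineq}, every admissible noise satisfies
\begin{equation}\label{phase1}
\pp(X_{n_1}\in A_r)\le n^Ce^{-\Theta}.
\end{equation}

{\bf Step 3: The final phase.} Put $\beta_j=R\sqrt n+\alpha j$, and let $\gamma_{n_1+j}=1/\beta_j$ for $1\le j\le N$. If the constant $R$ is large, the whole sequence of steps is nonincreasing. Condition on $\FF_{n_1}$, and suppose that $X_{n_1}\in B_r(q)$ with $q\in Z_s$. Write $y_j=X_{n_1+j}-q$ and $W_j=\beta_j\|y_j\|_q^2$. Let $j_0$ be the first $j\le N$ with $\|y_j\|_q>\varrho$, or $N$ if there is none. For $j<j_0$, \eqref{local} gives
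\[
W_{j+1}\le W_j-\alpha\|y_j\|_q^2+2\langle y_j,U_{n_1+j+1}\rangle_q+C/\beta_{j+1}.
\]
By Hoeffding's lemma there is $\theta>0$, independent of $R$ and $n$, such that
\[
\ee\big[e^{\theta W_{j+1}}\,\big|\,\FF_{n_1+j}\big]\le e^{\theta W_j+C/\beta_{j+1}}\qquad\text{on }\{j<j_0\}.
\]
We have $\sum_{j\le N}1/\beta_j\le C\log n$ and $W_0\le R\varrho^2\sqrt n/4$. So optional stopping gives
\[
\ee\big[e^{\theta W_{j_0}}\,\big|\,\FF_{n_1}\big]\le n^Ce^{\theta R\varrho^2\sqrt n/4}.
\]
If $|y_N|\ge r_n$, then $W_{j_0}\ge\min\{R\varrho^2\sqrt n,\,cNr_n^2\}$, which equals $R\varrho^2\sqrt n$ for large $n$. This event therefore has conditional probability at most $n^C\exp(-3\theta R\varrho^2\sqrt n/4)$. Taking $R$ large and using \eqref{phase1}, we obtain
\begin{equation}\label{ach}
\limsup_{n\to\infty}\frac1{\sqrt n}\log P_n(\gamma,r_n)\le-\frac1{\sqrt{\DD'+\eps}} .
\end{equation}

{\bf Step 4: Choice of parameters.} We have
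\[
\DD'\le\frac\eps\lambda+\frac1{2\lambda_*D_*}+\int_0^\infty\max_{p\in Z_u}\frac{(1-\lambda_ps)_+}{D_p}\,ds .
\]
Keep $D_*$ fixed. Let $\eps\to0$ and $\lambda_*\to\infty$, and let $D_p\uparrow\Delta_p$ and $\lambda_p\uparrow\chi_p$ for $p\in Z_u$. The right side tends to $\DD$. So for each $i\ge1$ there are parameters with $\DD'+\eps\le\DD+1/i$. By \eqref{ach}, for all $n$ beyond some $m_i$, the corresponding steps are at most $n^{-1/3}$ and satisfy
\[
\log P_n(\gamma,r_n)\le-\sqrt{n/(\DD+2/i)}\,.
\]
Take $(m_i)$ strictly increasing, and use the $i$-th construction for $m_i\le n<m_{i+1}$. The resulting steps satisfy \eqref{small}, and the upper limit in $(ii)$ is at most $-1/\sqrt\DD$. With part $(i)$, this proves $(ii)$.
\end{proof}

\end{document}
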